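# AUDITED PROBABILISTIC BRANCH AND BOUND FOR PARETO OPTIMAL APPROXIMATION: SIMULTANEOUS GUARANTEES AND THE MINIMAX COST OF A PRUNING STEP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a variant of multiple objective probabilistic branch and bound (MOPBnB) for $m\ge2$ measurable objectives observed with sub-Gaussian noise of known scale. With probability at least $1-\alpha$, two guarantees hold at all iterations. The retained points strictly dominate all but a $\delta$ fraction of the pruned region. Each retained subregion holds a point that at most a $\delta$ fraction of the solution space beats by more than $\varepsilon$ in every objective. Consequently, the retained region meets the best-$\delta$ set of every dominance-monotone quality measure at once. The earlier bound $(1-\alpha)(1-m\alpha)$ concerned a single target set.

For $\delta,\alpha\le0.01$, we also determine, up to universal constants, the minimax expected number of replications for a first pruning step that gives these guarantees and $\varepsilon$-accurate objective estimates. With noise present and the other parameters fixed, its order is $\delta^{-1}\ln(1/\delta)$ for two or three objectives and $\delta^{-1}\ln^2(1/\delta)$ for four or more.

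## 1 INTRODUCTION

A simulation study with several performance measures usually ends with a list of designs. The decision maker then chooses among them, using preferences that were unknown during the search. A partition-based method produces the list by discarding parts of the solution space. Its user needs to know what may have been lost, how good the remainder is, and how many simulation runs these assurances cost.

Huang and Zabinsky (2014) introduced MOPBnB for black-box problems with continuous and integer variables. Their main result, Theorem 2 and Corollary 5 of that paper, concerns the best $\delta$ fraction of solutions, ranked by a distance to the efficient frontier. It states that the retained region meets this set with probability at least $1-\alpha$ without noise, and at least $(1-\alpha)(1-m\alpha)$ under normal noise. This statement covers one target set, is vacuous under noise when $m\alpha\ge1$, and would be satisfied by never pruning. The replication number grows as the inverse square of the smallest observed gap between sample means, and the total cost is not bounded. Huang and Zabinsky (2025) restate these bounds and add a single-observation algorithm whose guarantees under noise are asymptotic. Bounds on wrongly pruned volume are known for single objective level sets (Zabinsky and Huang 2020).

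Other finite-time results for multiple objectives assume finitely many alternatives (Auer et al. 2016, Ararat and Tekin 2023) or continuity conditions (Ondes and Hunter 2025). With no such structure, the closest work is on single objective infinite-armed bandits. There, finding a point within $\varepsilon$ of the best $\delta$ fraction needs order $\varepsilon^{-2}\delta^{-1}\ln(1/\alpha)$ observations (Aziz et al. 2018), and Gong and Sellke (2023) come within a factor $\ln(1/\delta)$ of this bound.

We keep the partition structure of MOPBnB and change its sampling and replication rules. The resulting algorithm, Audited MOPBnB, improves the 2014 result in three ways.

- It protects all monotone target sets and all iterations on one event of probability at least $1-\alpha$, for any $m$. Normality and gaps between objective values are not needed, although a bound on the noise scale is.
- It certifies the quality of every retained subregion.
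- Its expected cost is bounded at every iteration. For the first iteration, with $\delta,\alpha\le0.01$, a lower bound for all adaptive procedures matches it in every parameter.

The restriction to monotone targets cannot simply be dropped. We show that the 2014 theorem can fail for the non-monotone distance in which it is stated.

Several ingredients come from earlier work. Moving rejection thresholds appear in Grossman and Moshkovitz (2016) and Gong and Sellke (2023), and proposing an answer before verifying it appears in Karnin (2016). Stopping at a random time is a standard device in learning theory (Helmbold and Warmuth 1995). The change between three and four objectives reflects a known change in the size of nets for orthants (Matoušek, Seidel, and Welzl 1990, Pach and Tardos 2013). We need a net construction that tolerates unreliable points and a net lower bound that tolerates partial coverage, and we prove both.

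Section 2 describes the algorithm, Section 3 analyzes it, and Section 4 concludes. The lower bound is proved in Appendix A.

## 2 Audited Multiple Objective Probabilistic Branch and Bound

Consider the problem

$$(\mathscr P)\qquad \min_{x\in S}\{f_1(x),\ldots,f_m(x)\},\qquad f_l(x)=E[g_l(x,\xi)],\quad m\ge2 .$$

The set $S$ has finite positive volume $v(S)$, with integer coordinates measured by counting. The function $f=(f_1,\dots,f_m)$ is only assumed measurable. One replication at $x$ returns the whole vector $g(x,\xi)$, whose coordinates may be dependent. We assume the following.

**(A1)** Replications are independent, and for a known $\tau\ge0$ we have $E\exp\{\lambda(g_l(x,\xi)-f_l(x))\}\le\exp(\lambda^2\tau^2/2)$ for all $x$, $l$ and real $\lambda$.

Vector inequalities, including strict ones, hold in every coordinate. A scalar added to a vector is added to every coordinate, and $\|\cdot\|$ is the maximum norm.

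For a measurable $D:S\to\mathbb R$, let $y_D$ be the $\delta$ quantile of $D$ under the uniform distribution on $S$. The target set is $L_D=\{x:D(x)\le y_D\}$, so $v(L_D)\ge\delta v(S)$. We call $D$ *monotone* if $f(x')<f(x)$ implies $D(x')\le D(x)$. Examples are nonnegative weighted sums, every other nondecreasing function of $f$, and the Pareto gap $\sup_y\min_l(f_l(x)-f_l(y))$ of Auer et al. (2016) when it is finite.

Huang and Zabinsky (2014) take $D(x)$ to be the Euclidean distance from $f(x)$ to the nearest efficient point dominating it. Their 2025 paper uses the nearest efficient point. The proof relies on monotonicity, which neither distance has in general. For example, let $S=[0,1]$ with no noise, and set

$$f(0)=(-1,1),\quad f(\tfrac14)=(0,-10),\quad f=(1,1)\text{ elsewhere on }[0,\tfrac12),\quad f=(0,-3)\text{ on }[\tfrac12,1].$$

Both distances equal 2 almost everywhere on the left half and exceed 4 on the right half. Hence $L_D\subseteq[0,\frac12)$ for $\delta\le\frac12$. With two initial subregions, MOPBnB almost surely prunes the left half at once, so its retained region misses $L_D$. Corollary 5 below includes a guarantee that remains true for such a $D$.

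The user chooses $\delta,\alpha\in(0,\frac12]$ and an objective tolerance $\varepsilon>0$. Put $\kappa=\tau^2/\varepsilon^2$. When $\tau=0$ we also allow $\varepsilon=0$, with $\kappa=0$. Define

$$\eta=\varepsilon/12,\qquad \rho(p)=\max\{1,\lceil288\kappa\ln(2m/p)\rceil\},\qquad r_j=8^j\rho(1/16),\qquad w_j=2^{-j}\eta .$$

By (A1), the mean of $r$ replications has error above $w$ with probability at most $2m\exp(-rw^2/2\tau^2)$. So with at least $\rho(p)$ replications, the error exceeds $\eta$ with probability at most $p$. The *level $j$ estimate* $e_j(x)$ is the mean of $r_j$ fresh replications. It satisfies

$$P(\|e_j(x)-f(x)\|>w_j)\le2m(32m)^{-2^j}\le16^{-(j+1)},\qquad j\ge0. \tag{1}$$

Iteration $k$ starts with a region $R_k$, partitioned into $M_k$ subregions of positive volume. It also inherits an *archive* $A_{k-1}\subseteq R_k$ of $h_k$ points. Each archive point $a$ carries an estimate $\hat f(a)$, called its *label*. Repeated draws of the same point are treated as separate points. Within an iteration we write $R,M,h$, and set

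$$\alpha_k=\frac{\alpha}{k(k+1)},\qquad\beta=\frac{\alpha_k}{8},\qquad N_2=\lceil128M/\delta\rceil .$$

If $m\le3$, let $K=2\lceil2\ln(343/(\delta^3\beta))\rceil$ and $N_1=\lceil5K/\delta\rceil$. If $m\ge4$, let $N_1$ be the least positive integer with

$$(h+N_1+MN_2)\,e^{-\delta(N_1-1)/8}\le1/8. \tag{2}$$

Finally, let

$$N_3=\left\lceil\frac{13}{\delta}\ln\frac{h+N_1+M+1}{\beta}\right\rceil,\qquad J=\min\left\{j\ge0:r_j\ge\rho\Big(\frac{\beta}{N_1+N_2}\Big)\right\},\qquad J'=\min\{J,\lceil\log_{16}(1/\delta)\rceil\}.$$

The algorithm uses two sequential tests.

To *inspect* a point whose estimate $e_0$ is known, compute $e_1,\dots,e_J$ in turn, and abandon the point as soon as $\|e_j-e_{j-1}\|>3w_j$. A point that would not be abandoned is *stable*. A stable point has $\|e_J-e_0\|\le3\eta$.

For a finite labeled set $F$, define

$$G(z)=\max_{b\in F}\min_l\big(z_l-\hat f_l(b)\big),$$

with $G=-\infty$ if $F$ is empty. This is the margin by which the labels in $F$ dominate $z$. The function $G$ is nondecreasing, and $G(z+t)=G(z)+t$ for scalars $t$. To *screen* $x$ through level $i$, compute $e_0(x),\dots,e_i(x)$ in turn, and abandon $x$ as soon as $G(e_j(x))>c_j$, where $c_j=6\eta-4w_j$. A point that is not abandoned *passes*.

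**Audited MOPBnB**

**Step 0. Initialize:** Partition $R_1=S$ into $M_1$ subregions. Set $A_0=\emptyset$ and $k=1$.

**Step 1. Build a frontier:** Draw $N_1$ uniform points from $R_k$. If $m\ge4$, let $Y$ consist of all of them. If $m\le3$, compute their level 0 estimates, apply the inspection rule of Lemma 1 to these vectors, and let $Y$ consist of the inspected points that are stable. Label each point of $Y$ by its level $J$ estimate. Let $F$ be the set of points of $A_{k-1}\cup Y$ with non-dominated labels. This fixes $G$.

**Step 2. Search the other subregions:** Set $A=F$, and let $U$ be the union of the subregions that miss $F$. Choose $N$ uniformly from $\{0,\dots,N_2-1\}$. Repeat the following $N$ times, or until $U$ is empty. Draw $x$ uniformly from $U$ and screen it through level $J$. If it passes, add it to $A$ with label $e_J(x)$ and remove its subregion from $U$.

**Step 3. Audit:**

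(i) If $U\neq\emptyset$, draw $N_3$ uniform points from $U$ and screen them through level $J'$. Reject as soon as more than $\delta N_3/2$ have passed.

(ii) If $m\ge4$, draw $N_3$ uniform points from $R_k$ and estimate each with $\rho(\delta/8)$ replications. Reject if, for some $a\in A$, more than $\delta N_3/2$ of these estimates are $<\hat f(a)-10\eta$.

On rejection, discard the work of Steps 1–3 and return to Step 1.

**Step 4. Update:** Set $A_k=A$, prune $\Pi_k=U$, and set $R_{k+1}=R_k\setminus\Pi_k$. Branch the retained subregions by any rule, such as that of MOPBnB.

**Step 5. Stopping Condition:** Stop if the user wishes. Otherwise increase $k$ and return to Step 1.

We call one execution of Steps 1–3 an *attempt*. Steps 1 and 2 need to succeed only with constant probability, because the audit supplies the confidence level. The sequential tests let the algorithm look at many points while estimating few of them precisely.

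Every $a\in F$ has $G(\hat f(a))\le0$, and every point added in Step 2 has $G(\hat f(a))\le c_J$. Also, every label in $A_{k-1}\cup Y$ is at least some label in $F$. Therefore, for every $a\in A$,

$$G(\hat f(a))\le6\eta,\qquad\text{and no }y\in Y\text{ has }\hat f(y)<\hat f(a)-6\eta. \tag{3}$$

## 3 Performance Analysis

Lemmas 1 and 2 treat inspection and screening, and Lemma 3 treats one attempt. The main results on solution quality are Theorem 4 and Corollary 5. Theorem 6 bounds the cost, and Theorem 7 gives the matching lower bound.

Lemma 1 builds a small net without knowing in advance which points are usable. It sweeps a staircase of quadrants, as Keszegh and Pálvölgyi (2012) do for coloring problems.

**Lemma 1** Suppose $N$ points of $\mathbb R^2$ or $\mathbb R^3$ are given, each either stable or unstable, and a point's status is revealed only by inspecting it. Let $K\ge2$ be even. There is a rule that inspects at most $8N/K$ stable points, such that every orthant $\{u:u<z\}$ containing at least $K$ stable points contains an inspected stable point.

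*Proof.* In the planar case add a constant third coordinate. Replace each coordinate by its rank, breaking ties by index. Every subset that was cut out by an orthant is still cut out by one. Let the points arrive in increasing order of the third coordinate, and project them onto the first two.

Call an inspected stable point *selected*. A *free quadrant* is a maximal set $(-\infty,x)\times(-\infty,y)$, with $x,y\le\infty$, that contains no selected point. Its *load* is the number of arrived, uninspected points in it. The rule at each arrival is:

1. If the arriving point lies in three or more free quadrants, inspect it at once.
2. While some free quadrant $Q$ has load $K$, inspect the lowest of the $K/2$ leftmost points counted in that load.

Order the free quadrants by their right edges. Those containing a point $p$ are consecutive, say $Q_i,\dots,Q_j$. Selecting $p$ replaces them by the two children $Q_i\cap\{u_1<p_1\}$ and $Q_j\cap\{u_2<p_2\}$. Thus loads never exceed $K$, and all are below $K$ once an arrival has been processed.

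Let $\Phi=\sum_Q(\mathrm{load}(Q)-K/2)^+$, summed over free quadrants. An arrival that is not inspected at once raises $\Phi$ by at most 2. Inspecting an unstable point does not raise $\Phi$. Neither does a selection under rule 1, because its two children have distinct parents.

Under rule 2, a child of $Q$ contains points from only one half of the load of $Q$, so it contributes nothing to $\Phi$. Any other child is the only child of its parent. Such a selection therefore lowers $\Phi$ by at least $K/2$, and there are at most $4N/K$ of them. Each raises the number of free quadrants by at most one, while each selection under rule 1 lowers that number by at least one. So there are at most $8N/K$ selections in all.

Suppose $\{u<z\}$ contains no selected point. Consider the moment when exactly the points with $u_3<z_3$ have been processed. The quadrant $\{u_1<z_1,u_2<z_2\}$ then lies in a free quadrant. All stable points of the orthant are uninspected and count toward that quadrant's load, so there are fewer than $K$. □

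**Lemma 2** Fix $F$, and let $\pi_i(x)$ be the probability that $x$ passes the screen through level $i$.

(a) If $G(f(x))\le\eta$, then $\pi_i(x)\ge14/15$.

(b) For $j\le i$, $\ \pi_j(x)\le16^{-(j+1)}+2\pi_i(x)$.

(c) Screening $x$ through level $i$ uses at most $2r_0+3r_i\pi_i(x)$ replications in expectation.

*Proof.* By (1), with probability at least $14/15$ the error at every level $j$ is at most $w_j$. Since $\eta+w_j\le c_j$, part (a) follows.

If $G(f(x))>c_j+w_j$, then $\pi_j(x)\le16^{-(j+1)}$ by (1). Otherwise, for every $j'>j$,

$$G(f(x))+w_{j'}\le c_j+2w_j=c_{j+1}\le c_{j'}.$$

The levels are independent, so in this case $\pi_i(x)\ge\frac{14}{15}\pi_j(x)$. This proves (b).

The expected cost is $r_0+\sum_{j<i}r_{j+1}\pi_j(x)$. By (b), it is at most $r_0+r_0\sum_{j\ge0}2^{-(j+1)}+\frac{16}{7}r_i\pi_i(x)$, which gives (c). □

Call an attempt *sound* if the following hold at the end of Step 2.

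(E1) Every new label has error at most $\eta$.

(E2) $v\{x\in U:G(f(x))\le\eta\}\le\delta v(U)$.

(E3) $v\{y\in R:f(y)<\hat f(a)-11\eta\}\le\delta v(R)$ for every $a\in A$.

**Lemma 3** Assume (A1), and condition on any outcome of the earlier iterations. An attempt is both accepted and unsound with probability at most $3\beta$. It is accepted with probability at least $1/2$.

*Proof.* Steps 1 and 2 involve at most $N_1+N_2$ level $J$ estimates, so (E1) fails with probability at most $\beta$. Given Steps 1 and 2, each audit decision depends on a binomial count $X$ with $N_3$ trials and some success probability $p$. Chernoff's bounds give

$$P(X\le\delta N_3/2)\le e^{-\delta N_3/13}\ \text{ if }p\ge\tfrac{7\delta}8,\qquad P(X>\delta N_3/2)\le e^{-\delta N_3/13}\ \text{ if }p\le\tfrac\delta4. \tag{4}$$

There are at most $h+N_1+M+1$ counts. So the probability that any of them commits an error of the kind in (4) is at most $\beta$.

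*Soundness.* If (E2) fails, the count in audit (i) has $p\ge14\delta/15$ by Lemma 2(a). If $m\ge4$ and (E3) fails for $a$, the count for $a$ in audit (ii) has $p\ge\delta(1-\delta/8)$. In either case, acceptance requires an error of the kind in (4). It remains to show that, for $m\le3$, (E3) fails with probability at most $\beta$.

Let $\mu$ be the law of $f$ at a uniform point of $R$. For each coordinate and each $i=0,\dots,\lfloor6/\delta\rfloor$, take the intersection of all open or closed lower half-lines with marginal mass at least $i\delta/6$. Here $\emptyset$ and $\mathbb R$ count as half-lines. This intersection also has mass at least $i\delta/6$. Hence every lower half-line contains one of these at most $7/\delta$ sets, with a loss of mass below $\delta/6$. It follows that every orthant of mass above $\delta$ contains one of at most $(7/\delta)^3$ fixed product sets of mass above $\delta/2$.

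Imagine that all estimates of the $N_1$ points are drawn in advance. Call a point *good* if its error at each level $j\le J$ is at most $w_j$. Good points are stable, because $w_j+w_{j-1}=3w_j$. The number of good points whose true value lies in a given product set is binomial, with mean at least $\frac{14}{15}\cdot\frac\delta2N_1\ge2K$. So, except with probability $(7/\delta)^3e^{-K/4}\le\beta$, every orthant of mass above $\delta$ contains the true values of at least $K$ good points.

On this event, suppose (E3) fails for $a$. Then at least $K$ stable points have $e_0<\hat f(a)-10\eta$. By Lemma 1, so does some $y\in Y$. Its label satisfies $\hat f(y)<\hat f(a)-7\eta$, contradicting (3).

*Acceptance.* Let $\bar\pi(U)$ be the average of $\pi_J$ over $U$, with $\bar\pi(\emptyset)=0$. Imagine Step 2 continued for $N_2$ draws, and let $U_t$ be the set after $t$ draws. Then $\sum_{t<N_2}E\bar\pi(U_t)$ is the expected number of passes, which is at most $M$. Since $N$ is uniform, the final set has $E\bar\pi(U)\le M/N_2\le\delta/128$. By Markov's inequality, $\bar\pi(U)\le\delta/16$ except with probability $1/8$. In that case audit (i) has $p\le3\delta/16$. This is immediate if $J'=J$, and follows from Lemma 2(b) otherwise.

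Now let $m\ge4$. Call a vector $z$ *exposed* if $\{y\in R:f(y)<z-8\eta\}$ has volume above $\delta v(R)/8$ and contains no point of $Y$. Put $z_a=\hat f(a)$ for an inherited point and $z_a=f(a)$ for a newly drawn point.

For an inherited point or a point of Step 1, $z_a$ is exposed with probability at most $e^{-\delta(N_1-1)/8}$. By Fubini's theorem, the same bound holds for the expected fraction of any one subregion on which $f$ is exposed. A draw in Step 2 is uniform on a union of subregions, so its conditional probability of being exposed is at most the sum of these $M$ fractions. By (2), no $z_a$ with $a\in A$ is exposed, except with probability $1/8$.

Suppose this event and (E1) hold, and let $a\in A$. A point $y\in Y$ with $f(y)<z_a-8\eta$ would have $\hat f(y)<\hat f(a)-6\eta$, contrary to (3). So at most a $\delta/8$ fraction of $R$ has $f(y)<z_a-8\eta$. In audit (ii), a point estimated to within $\eta$ is counted for $a$ only if $f(y)<\hat f(a)-9\eta\le z_a-8\eta$. Hence the count for $a$ has $p\le\delta/8+\delta/8$.

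The rejection probability is therefore at most $\frac18+\frac18+2\beta<\frac12$. □

**Theorem 4** Assume (A1). With probability at least $1-\alpha$, the following hold for Audited MOPBnB at all iterations $k$ and for all $j\le k$.

(a) $v\{x\in\Pi_j:\text{no }a\in A_k\text{ has }f(a)<f(x)\}\le\delta\,v(\Pi_j)$.

(b) $A_k$ is a nonempty subset of $R_{k+1}$. It meets every subregion retained at iteration $k$, before branching. Every $a\in A_k$ satisfies

$$v\{y\in R_j:f(y)<f(a)-\varepsilon\}\le\delta\,v(R_j).$$

(c) $\|\hat f(a)-f(a)\|\le\varepsilon$ for every $a\in A_k$.

*Proof.* Given the past, the attempts of iteration $k$ are independent and identically distributed. By Lemma 3, the accepted one is unsound with probability at most $6\beta\le\alpha_k$. Since $\sum_k\alpha_k=\alpha$, all accepted attempts are sound with probability at least $1-\alpha$. Assume that they are. All labels then have error at most $\eta$, which gives (c).

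Let $F_k$ and $G_k$ belong to the accepted attempt of iteration $k$. Every label in $F_k\subseteq A_k$ is at least some label in $F_{k+1}$, so $G_{k+1}\ge G_k$. By (E2), all but a $\delta$ fraction of $\Pi_j$ has $G_k(f(x))>\eta$. For such an $x$, some $b\in F_k$ has $f(b)\le\hat f(b)+\eta<f(x)$. This proves (a).

An attempt with $A=\emptyset$ has $G=-\infty$ and is rejected by audit (i). So $A_k$ is nonempty, and the retained subregions are by construction those that meet it. Let $a\in A_k$ and suppose $f(y)<f(a)-\varepsilon$. Then $f(y)<\hat f(a)-11\eta$, so by (E3) such $y$ fill at most a $\delta$ fraction of $R_k$. By (3), they also satisfy $G_k(f(y))\le-5\eta\le\eta$, so they fill at most a $\delta$ fraction of each $\Pi_i$ with $i<k$. Since $R_j$ is the disjoint union of $R_k,\Pi_j,\dots,\Pi_{k-1}$, part (b) follows. □

Part (a) is exact dominance in the true objectives, with no tolerance. It yields simultaneous versions of the intersection and concentration results of Huang and Zabinsky (2014, Corollary 5 and Theorem 6).

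**Corollary 5** On the event of Theorem 4, the following hold for all $k$ and all measurable $D$, including a $D$ chosen after the run.

(a) Either $R_{k+1}$ meets $L_D$, or a point of $A_k$ strictly dominates a point of $L_D$.

(b) If $D$ is monotone, then $R_{k+1}\cap L_D\ne\emptyset$.

(c) If $D$ is monotone and $A_k\cap L_D=\emptyset$, then the concentrations $\mathscr C_j=v(L_D\cap R_{j+1})/v(R_{j+1})$ satisfy $\delta\le\mathscr C_0\le\mathscr C_1\le\dots\le\mathscr C_k$.

*Proof.* The pruned points that $A_k$ does not strictly dominate have volume at most $\delta v(S\setminus R_{k+1})<\delta v(S)\le v(L_D)$. This gives (a). For monotone $D$, a point that strictly dominates a member of $L_D$ is itself a member, which gives (b).

Under the hypothesis of (c), no point of $L_D$ is strictly dominated by $A_k$. So $v(L_D\cap\Pi_j)\le\delta v(\Pi_j)$ for all $j\le k$. Removing a part of concentration at most $\delta$ from a region of concentration at least $\delta$ cannot lower the concentration, and (c) follows by induction. □

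To state the cost, define

$$n_k=\frac1\delta\left(M_k+\ln\frac{1+h_k}{\alpha_k\delta}\right),\qquad s_k=\begin{cases}M_k+\delta^{-1},&m\le3,\\[2pt] M_k+\delta^{-1}\ln\big((1+h_k)/\delta\big),&m\ge4.\end{cases}\tag{5}$$

Up to constants, an attempt visits at most $n_k$ points and labels at most $s_k$ of them.

**Theorem 6** Assume (A1). Given any outcome of the earlier iterations, the expected number of replications in iteration $k$ is at most

$$C\left[n_k(1+\kappa\ln m)+\kappa\,s_k\ln(s_k/\alpha_k)\right],$$

where $C$ is a universal constant.

*Proof.* By Lemma 3 and Wald's identity, it suffices to bound one attempt. Write $n=n_k$ and $s=s_k$. Then $s=O(n)$ and $1/\delta=O(s)$. We use the inequality $\delta^{-1}\ln u\le u+\delta^{-1}\ln(1/\delta)$, valid for $u>0$.

For $m\ge4$, (2) gives $N_1=O(\delta^{-1}\ln((1+h)M/\delta))$. The inequality then gives $N_1=O(s)$ and $N_3=O(s+\delta^{-1}\ln(1/\alpha_k))$. For every $m$, the numbers $N_1,N_2,N_3$ are $O(n)$, and $N_1+N_2=O(s^2/\alpha_k)$. Hence

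$$r_0=O(1+\kappa\ln m),\qquad r_J=O(r_0+\kappa\ln(s/\alpha_k)).$$

In particular, $nr_0+sr_J$ is within the claimed bound.

Step 1 costs $N_1r_J=O(sr_J)$ if $m\ge4$. If $m\le3$, the level 0 estimates cost $N_1r_0$, and the stable inspections cost at most $(8N_1/K)\,2r_J=O(sr_J)$. Regard all estimates as drawn in advance. By (1), a point would be abandoned at level $j\ge1$ with probability at most $2\cdot16^{-j}$, at a cost of at most $2r_j$. So the unstable inspections cost at most $N_1\sum_{j\ge1}4r_j16^{-j}=4N_1r_0$ in expectation.

Step 2 has at most $M$ passes. By Lemma 2(c), its expected cost is at most $2r_0N_2+3r_JM$.

Audit (i) has at most $\delta N_3/2+1\le\delta N_3$ passes, and $r_{J'}\le8r_0/\delta$. By Lemma 2(c), its expected cost is at most $26r_0N_3$.

Audit (ii) costs $N_3\rho(\delta/8)=O(nr_0+\kappa N_3\ln(1/\delta))$. For $m\ge4$, the bound on $N_3$ above gives $N_3\ln(1/\delta)=O(s\ln(s/\alpha_k))$. □

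The last theorem shows that no procedure improves this order for a first pruning step, even with a weaker form of Theorem 4(a). Let $S=[0,1)$ be divided into $M$ equal intervals, and let the noise be additive with law $N(0,\tau^2I)$. Consider any adaptive, possibly randomized procedure that stops after $T$ replications. It returns a finite labeled set $A$ of simulated points and prunes the subregions that miss $A$. Its output is *valid* if:

(V1) the pruned points $x$ for which no $a\in A$ has $f(a)\le f(x)$ have volume at most $\delta$;

(V2) $v\{y:f(y)<f(a)-\varepsilon\}\le\delta$ for every $a\in A$;

(V3) $\|\hat f(a)-f(a)\|\le\varepsilon$ for every $a\in A$.

**Theorem 7** Let $m,M\ge2$, $\delta,\alpha\in(0,0.01]$, $\varepsilon>0$ and $\tau\ge0$. Define $n$ and $s$ by (5) with $M_k=M$, $h_k=0$ and $\alpha_k=\alpha$. If a procedure is valid with probability at least $1-\alpha$ for every bounded measurable $f$, then

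$$\sup_fE_f\,T\ \ge\ c\left[n(1+\kappa\ln m)+\kappa\,s\ln(s/\alpha)\right],$$

where $c>0$ is a universal constant.

*Proof.* See Appendix A. □

By Theorems 4 and 6, the first iteration of Audited MOPBnB is such a procedure and attains this order.

## 4 Conclusion

Audited MOPBnB bounds what pruning loses and certifies what it retains, for arbitrary measurable objectives under sub-Gaussian noise. One event of probability at least $1-\alpha$ covers every iteration and every monotone quality measure. For $\delta,\alpha\le0.01$, the minimax cost of a first pruning step is a search term, $n(1+\kappa\ln m)$, plus an estimation term, $\kappa s\ln(s/\alpha)$. With the other parameters fixed, the estimation term gains a factor $\ln(1/\delta)$ between three and four objectives.

The results have limits. The noise scale must be bounded in advance, and the constants have been neither optimized nor tested numerically. The lower bound concerns one step on a prescribed partition, so it does not identify the best branching schedule. Optimizing that schedule and adapting to an unknown noise scale are natural next questions.

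## A Proof of Theorem 7

Let $T^*=\sup_fE_fT$, which we may assume is finite. We use random instances with finitely many outcomes. On these, $ET\le T^*$ and the output is valid with probability at least $1-\alpha$. Call the first $\lfloor M/2\rfloor$ subregions *lower* and the others *upper*. Their total volumes are at least $1/3$ and $1/2$, respectively. The letter $c$ denotes positive universal constants.

### A.1 The cost of search

We use a change of measure, in the manner of Mannor and Tsitsiklis (2004) and Aziz et al. (2018), to prove

$$T^*\ge c\,\delta^{-1}(M+\ln(1/\alpha))(1+\kappa\ln m). \tag{6}$$

Let $f(x)$ be a base vector plus $\frac\varepsilon4(x,-x,0,\dots,0)$. The base vector is $0$ on lower subregions and $2\varepsilon$ on upper ones. To *seed* an upper subregion, cut it into many equal atoms and make each atom *special* independently with probability $p=16\delta$. On a special atom, one uniformly chosen coordinate of the base vector is changed to $-\varepsilon$.

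By (V2), a valid output prunes every unseeded upper subregion. If $x$ is special and $f(y)\le f(x)$, then $y$ has the same base vector, and the added linear term forces $y=x$. So all pruned special points count in (V1).

Let $P$ be the law when all upper subregions are seeded. Take the atoms so small that, with probability at least $1-\alpha$, special points fill at least an $8\delta$ fraction of each upper subregion. Then (V1) gives

$$P(\text{at least }3/4\text{ of the upper subregions are retained})\ge1-2\alpha. \tag{7}$$

For a set $I$ of upper subregions, let $P_I$ be the law when those in $I$ are unseeded and the others are seeded. Let $T_I$ count the replications in $I$, and put $t=\lfloor\kappa\ln m/36\rfloor$. We claim that, for any procedure that stops almost surely, the laws of its record satisfy

$$\mathrm{KL}(P_I\,\|\,P)\le\frac{80\,\delta\,E_IT_I}{t+1}. \tag{8}$$

To prove this, add an atom's base vector to the record when the atom receives its $(t+1)$th replication. This can only increase the divergence. Fix an atom in $I$, let $N$ be its number of replications, and put $u=E_IN/(t+1)$. Then $P_I(N>t)\le u$.

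Let $Z_l(r)$ be the likelihood ratio of "special in coordinate $l$" to "not special" for the atom's first $r$ observations. Put

$$Z=\frac1m\sum_lZ_l(N\wedge t),\qquad V=Z\,\mathbf 1\{N\le t\}.$$

On the support of $P_I$, the likelihood ratio of $P$ to $P_I$ is the product of $1-p+pV$ over the atoms in $I$.

We first show that $E_I(Z-1)^2\le2u$. If $t=0$, then $Z=1$. Otherwise put $b=e^{9/\kappa}-1$. Condition on the procedure's randomness and on the base vectors and noise sequences outside this atom. Then $N$ is a stopping time for the atom's own noise sequence. Under $P_I$, the processes $Z_l-1$ are orthogonal martingales, and the increment of $Z_l$ after time $r$ has conditional variance $bZ_l(r)^2$. Since $z^2\le2(z-1)^2+2$, the numbers $a_r=E_I(Z_l(N\wedge r)-1)^2$ satisfy

$$a_{r+1}\le(1+2b)a_r+2b\,P_I(N>r),\qquad a_0=0.$$

Also $2bt\le(1+2b)^t\le e^{18t/\kappa}\le\sqrt m$. Hence $a_t\le2b\sqrt m\,E_IN\le mE_IN/t\le2mu$. Orthogonality gives $E_I(Z-1)^2\le2u$.

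Using $E_IZ=1$ and $z\le2+(z-1)^2$, we obtain

$$E_I(1-V)=E_I[Z\mathbf 1\{N>t\}]\le4u,\qquad E_I(1-V)^2\le3u.$$

Now $-\ln(1-x)\le x+x^2$ for $x\le1/2$, and $p\le0.16$. So the atom contributes at most $4pu+3p^2u\le5pu$ to the divergence. Summing over atoms proves (8).

Apply (8) with $I$ equal to all upper subregions. The event that they are all pruned has probability at least $1-\alpha$ under $P_I$, and at most $2\alpha$ under $P$ by (7). The divergence is therefore at least $(1-\alpha)\ln\frac1{2\alpha}-\ln2\ge\frac12\ln\frac1\alpha$. This gives $T^*\ge(t+1)\ln(1/\alpha)/(160\delta)$.

Next take $I=\{\sigma\}$, and abort the procedure just before $T_I$ would exceed $T_0=(t+1)/(1000\delta)$. By (8) and Pinsker's inequality, the two laws of the aborted record are within total variation $0.2$. Thus

$$P(\sigma\text{ is retained and }T_{\{\sigma\}}\le T_0)\le\alpha+0.2 .$$

By (7), the average of $P(T_{\{\sigma\}}>T_0)$ over upper $\sigma$ is at least $\frac34(1-2\alpha)-\alpha-0.2>\frac12$. So $T^*\ge MT_0/4$. Since $t+1\ge(1+\kappa\ln m)/37$, the two bounds prove (6).

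### A.2 The cost of estimation

Suppose $S$ is partitioned into finitely many *types*, and $f^0$ is constant on each type. A *perturbation* adds $2\varepsilon\theta_{il}$ to coordinate $l$ on type $i$, where $\theta_{il}=\pm1$.

**Lemma 8** If, for every perturbation of $f^0$, every valid output contains points of at least $s_0\ge1$ types, then $T^*\ge\kappa s_0\ln(ms_0/\alpha)/32$.

*Proof.* We may assume that $\tau>0$ and that $s_0$ is an integer. Choose the signs independently and uniformly. Let $\Lambda_{il}$ be the final log-likelihood ratio of $\theta_{il}=1$ to $\theta_{il}=-1$. Given the record, the signs are independent, with means $\tanh(\Lambda_{il}/2)$. Each replication adds $8m/\kappa$ in expectation to $\sum_{i,l}\theta_{il}\Lambda_{il}$. Wald's identity gives

$$\frac{8m}{\kappa}ET=E\sum_{i,l}\Lambda_{il}\tanh(\Lambda_{il}/2)\ge E\sum_{i,l}(|\Lambda_{il}|-1)^+. \tag{9}$$

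By Markov's inequality, with probability at least $1/2$ the record makes the posterior probability of validity at least $1-2\alpha$. For such a record, the output has points of $s_0$ distinct types. By (V3), validity determines the $ms_0$ signs of these types from the labels. Over these pairs $(i,l)$,

$$1-2\alpha\le\prod(1+e^{-|\Lambda_{il}|})^{-1}\le\Big(1+\sum e^{-|\Lambda_{il}|}\Big)^{-1}.$$

So $\sum e^{-|\Lambda_{il}|}\le4\alpha$. By Jensen's inequality and $ms_0/\alpha\ge200$,

$$\sum(|\Lambda_{il}|-1)\ge ms_0\ln\frac{ms_0}{4e\alpha}\ge\frac{ms_0}2\ln\frac{ms_0}{\alpha}.$$

Substituting this in (9) proves the lemma. □

### A.3 Instances that force a large archive

First let the types be the subregions, with $f^0=12\varepsilon(i,-i,0,\dots,0)$ on the $i$th. Different types are incomparable under every perturbation. By (V1), at most $\delta M$ subregions are pruned, so Lemma 8 applies with $s_0=M/2$.

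The other two instances have a common form. Lower types share the lower subregions equally and have values $12\varepsilon\lambda$. Upper types share the upper subregions equally and have values $12\varepsilon\nu+6\varepsilon$. Here $\lambda,\nu\in\mathbb Z^m$, and we say that $\lambda$ *serves* $\nu$ if $\lambda\le\nu$. Under every perturbation, a lower type beats each upper type that it serves by at least $2\varepsilon$ in every objective. It is worse in some objective than each upper type that it does not serve.

Suppose every upper type is served by at least a $4\delta$ fraction of the lower types. These have volume above $\delta$, so (V2) forces all upper subregions to be pruned. By (V1),

$$\text{the lower types in }A\text{ serve all but a }2\delta\text{ fraction of the upper types.} \tag{10}$$

*An instance for $m\ge2$.* Let $q=\lfloor1/(4\delta)\rfloor\ge25$ and $\lambda_i=\nu_i=(i,-i,0,\dots,0)$ for $i=1,\dots,q$. Since $1/q\ge4\delta$, (10) applies and forces all $q$ lower types into $A$. So we may take $s_0=q$.

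A random version of this instance gives a bound that needs no noise. Cut the lower subregions into equal atoms, and give the atoms independent uniform lower types. If the atoms are small enough, then with probability at least $1-\alpha$ every lower type has volume above $\delta$. So, with probability at least $1-2\alpha$, the procedure visits all $q$ lower types.

Each newly visited lower atom has an independent uniform type. The number of atoms needed is therefore a coupon collector's time, with mean $qH_q$ and variance at most $\pi^2q^2/6$, where $H_q>3.8$ is the harmonic number. By Chebyshev's inequality, this time is below $qH_q/2$ with probability at most $0.46$. Hence

$$T^*\ge qH_q/4\ge c\,\delta^{-1}\ln(1/\delta). \tag{11}$$

*An instance for $m\ge4$.* We use a binary version of the rectangles of Pach and Tardos (2013), with their passage to four dimensions. We describe the rectangles through walks in a butterfly network, a correspondence used by Pătraşcu (2011). The counting argument below extends the net lower bound to partial coverage.

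Let $d=\lfloor\log_2(1/(16\delta))\rfloor\ge2$. A pair $x,y\in\{0,1\}^d$ defines the walk

$$z^i=(x_1,\dots,x_i,y_{i+1},\dots,y_d),\qquad i=0,\dots,d.$$

The walk *rests* at $(i,z)$ if $z^{i-1}=z^i=z$. The lower types are the $d2^d$ pairs $(i,z)$ with $1\le i\le d$ and $z\in\{0,1\}^d$. The upper types are the walks with at least $d/4$ rests. By Hoeffding's inequality, these are all but an $e^{-d/8}$ fraction of the $4^d$ walks.

Read $x_1\cdots x_d$ and $y_d\cdots y_1$ as binary integers $X$ and $W$. Resting at $(i,z)$ prescribes exactly the digits $x_1,\dots,x_i$ and $y_i,\dots,y_d$. It is therefore a condition of the form $X^-\le X\le X^+$ and $W^-\le W\le W^+$. Set

$$\lambda=(X^-,-X^+,W^-,-W^+,0,\dots,0),\qquad\nu=(X,-X,W,-W,0,\dots,0).$$

A lower type then serves exactly the upper types that rest at it. Each upper type is served by at least a fraction $2^{-d}/4\ge4\delta$ of the lower types, so (10) applies.

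Let $\Gamma$ be the set of lower types in a valid output, and let $\phi$ be the fraction of all walks with no rest in $\Gamma$. By (10),

$$\phi\le e^{-d/8}+2\delta\le e^{-d/8}+2^{-d}/8\le e^{-d/20}. \tag{12}$$

To bound $\phi$ from below, call $(i,z)$ *blocked* if $\Gamma$ contains $(i,z)$ or $(i,z')$, where $z'$ is $z$ with bit $i$ flipped. Generate a random walk from a uniform $z^0$. At step $i$, flip bit $i$ if $(i,z^{i-1})$ is blocked, and otherwise flip it with probability $1/2$. This walk never rests in $\Gamma$.

Each step preserves the uniform distribution, so the number $B$ of blocked steps has $EB\le2|\Gamma|/2^d$. Each walk that can occur has probability $4^{-d}2^{B}$. Therefore

$$\phi\ge E\,2^{-B}\ge2^{-2|\Gamma|/2^d}.$$

With (12), this gives $|\Gamma|\ge d2^d/28$. Since $\Gamma$ is then nonempty, Lemma 8 applies with $s_0=\lceil d2^d/28\rceil\ge c\,\delta^{-1}\ln(1/\delta)$.

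### A.4 Combining the bounds

For every $m\ge2$, one of the instances in Section A.3 has $s_0\ge cs$. Since $ms_0/\alpha\ge200$, Lemma 8 gives

$$T^*\ge c\,\kappa s\ln(ms/\alpha). \tag{13}$$

Bounds (6), (11) and (13) account for every term in Theorem 7 except $\kappa\,\delta^{-1}\ln(1/\delta)\ln m$. This term is also $O(\kappa s\ln(ms/\alpha))$, because $\delta^{-1}\ln(1/\delta)\le s$ when $m\ge4$, and $\delta^{-1}\le s$ when $m\le3$. Averaging the three bounds completes the proof. □
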